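# The Optimal Speed of Learning from Finitely Many Predecessors

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sequence of agents must guess a binary hypothesis. Each agent sees one private signal with bounded likelihood ratio and the guesses of its $K$ predecessors. Drakopoulos, Ozdaglar and Tsitsiklis showed that the error probability of agent $n$ can be driven to zero if and only if $K\ge2$. We determine how fast this can be done, for every such $K$ and every pair of signal distributions.

For $K=2$, the optimal decay is $n^{-\rho}$ with an explicit $\rho<1$. For $K\ge3$, it is $(\log^{(h)}n)^{\sigma}/n$ with an explicit $\sigma>0$, where the logarithm is iterated exactly $h=2^{K+1}-7$ times. Both statements hold up to an arbitrarily small change of the exponent. Thus three predecessors come within a ninefold logarithm of the rate $1/n$, and no finite number attains it. The rates are achieved by nested tests that restart after every failure. The converses apply to all randomized, time-varying rules.

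**Index Terms**—Learning with finite memory, social learning, sequential hypothesis testing, tandem networks.

## I. Introduction

We study learning when the only memory of past data is a short record of past predictions. An unknown hypothesis $\theta\in\{0,1\}$ generates independent signals. Agent $n$ receives one signal, sees the last $K$ decisions, and announces a decision $x_n$. Equivalently, a single online learner remembers only its last $K$ predictions. No signal is decisive, since the likelihood ratios are bounded.

Each decision serves two purposes. It is a prediction, so it should equal $\theta$ with high probability. It is also the only means of passing on information, and it can do so only by sometimes departing from the consensus. The goal is to design rules under which $e_n=\mathbf P(x_n\ne\theta)$ decays as fast as possible.

### A. Main Results

This model was analyzed by Drakopoulos, Ozdaglar and Tsitsiklis [1], following Cover [2]. They proved that $e_n\to0$ is impossible for $K=1$ and possible for $K\ge2$. They also ruled out almost sure learning, which forces $\sum_ne_n=\infty$ by the Borel–Cantelli lemma. The optimal rate was left undetermined, and to our knowledge it has not been known for any $K\ge2$.

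Our first contribution is an algorithm, Pooled Restart Testing (PRT). Agents challenge the consensus with small probability and abandon the challenge when a test fails. Challenges that survive cheap tests are pooled, so that one expensive test serves many possible starting times.

Our second contribution is to prove that PRT is rate-optimal for every $K\ge2$. The answer depends on the signal distributions through two numbers $\kappa_0,\kappa_1\in(0,1)$, defined in (2). Let

$$\rho=\frac{1-\kappa_0\kappa_1}{1+\max(\kappa_0,\kappa_1)},\qquad \sigma=\frac{\kappa_0\kappa_1}{1-\max(\kappa_0,\kappa_1)}.\tag{1}$$

Theorem 1 shows that the optimal polynomial exponent for $K=2$ is $\rho$. Theorem 2 shows that the optimal rate for $K\ge3$ is $(\log^{(h)}n)^\sigma/n$ with $h=2^{K+1}-7$. It identifies both the number of logarithms and the power. In particular, each additional predecessor strictly improves the optimal rate.

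### B. Related Work

Cover [2] and Koplowitz [3] showed that time-varying machines with four and three states, respectively, can test Bernoulli hypotheses consistently. Their constructions detect long runs. Hellman and Cover [4] treated time-invariant machines, and [5] surveys the area. For tandems with one-bit messages, Tay, Tsitsiklis and Win [6] proved that the error decays subexponentially. In these models the memory state need not consist of correct predictions. That requirement is what produces the much slower rates found here.

The closest work is [1]. Our algorithm for $K=2$ keeps its structure of alternating, randomly initiated run tests. For that case, the contributions are the optimal tuning and the converse. Lemma 4(c) quantifies an observation of [1], that the switching probabilities must have divergent sums. The nested construction for $K\ge3$ and its converse have no counterpart there.

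When all past decisions are visible, myopic agents with bounded signals can herd on the wrong hypothesis [7], [8]. Peres, Rácz, Sly and Stuhl [9] showed, for symmetric binary signals, that letting agent $n$ reveal its signal with probability of order $1/n$ yields an error of order $1/n$. Theorem 2 shows that no finite window attains this order.

We use several standard devices. Repeated run tests are the "tribes" construction of Ben-Or and Linial [10]. Resetting a test after unfavorable evidence goes back to Page [11]. Bounding false declarations by summing over the possible restart times is used, for example, by Didi, Gafni and Cohen [12]. One step of our converse is the counting argument behind Little's law [13]. All proofs below are self-contained.

## II. System Model and Problem Formulation

### A. System Model

The hypothesis $\theta$ is uniform on $\{0,1\}$. Given $\theta$, the signals $s_1,s_2,\ldots$ are i.i.d. with law $F_\theta$, and $\mathbf P_\theta$ is the resulting probability measure. As in [1], we make the following assumption.

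**Assumption 1:** $F_0\ne F_1$, and $e^{-B}\le dF_1/dF_0\le e^{B}$ for some $B<\infty$.

Rules may be randomized. We therefore regard each signal as including an independent uniform variable, which does not affect Assumption 1.

A *profile* is a sequence of measurable rules

$$x_n=\phi_n(x_{n-K},\ldots,x_{n-1},s_n)\in\{0,1\},$$

where $x_i=0$ for $i\le0$. The rules may depend on $n$, $F_0$ and $F_1$.

Define

$$\kappa_1=\inf_E\frac{\log F_1(E)}{\log F_0(E)},\qquad \kappa_0=\inf_E\frac{\log F_0(E)}{\log F_1(E)},\tag{2}$$

where $E$ ranges over events of one signal with $0<F_0(E)<1$. Every event of one signal then satisfies

$$F_1(E)\le F_0(E)^{\kappa_1},\qquad F_0(E)\le F_1(E)^{\kappa_0}.\tag{3}$$

Lemma 2 shows that $0<\kappa_0,\kappa_1<1$.

### B. Objective

A rate $f(n)$ is *achievable* if a single profile satisfies $e_n=O(f(n))$. We seek the boundary between achievable and unachievable rates. The guarantee concerns every late agent, so no agent can be sacrificed to relay information for the others.

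We write $\log^{(i)}$ and $\exp^{(i)}$ for the $i$-fold iterates of the natural logarithm and the exponential. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the distributions, on $K$, and on fixed design choices.

## III. The Pooled Restart Testing (PRT) Algorithm

Let $W_n\in\{0,1\}^K$ be the *register* whose coordinate $i$ holds the latest decision, up to time $n$, of an agent with index congruent to $i$ modulo $K$. Agent $n$ sees $W_{n-1}$ and overwrites one coordinate. It can leave the register unchanged by copying $x_{n-K}$.

The words $\mathbf0$ and $\mathbf1$ are the *consensus* words. The other $J=2^K-2$ words are *cells*. We view the register as the position of a token, and use two kinds of *steps*:

- A *launch* moves the token from $\mathbf0$ to a specified cell with probability $\lambda$, using only private randomness.
- A *move* sends the token from a specified cell to a specified word if a fresh signal lies in a specified event.

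A step has no effect when the token is elsewhere. A move to $\mathbf0$ is a *drop*, and a move to $\mathbf1$ is a *delivery*.

**Lemma 1.** *For $K\ge3$ there is a constant $D$ such that any step can be performed by any $D$ consecutive agents. All but one of these agents only permute the cells. For $K=2$, the same holds for launches, drops and deliveries.*

*Proof:* Within $K$ agents, one can make a conditional move along any edge of the hypercube, or swap the endpoints of any edge. For $K=2$, each cell is adjacent to both consensus words, which suffices.

For $K\ge3$, the cells induce a connected graph. Indeed, clearing bits leads from any cell to a word of weight one, and two such words are joined through a cell of weight two. Edge swaps therefore generate all permutations of the cells. To perform a step, permute the cells so that its source and destination are adjacent, make the move, and undo the permutation. Pad with copying agents to obtain a common length $D$. ∎

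Fix events $E_0,E_1$ of one signal such that

$$F_1(E_1)=F_0(E_1)^{k_1},\qquad F_0(E_0)=F_1(E_0)^{k_0},$$

where $k_i<1$ is as close to $\kappa_i$ as desired, and all four probabilities lie in $(0,1)$.

A *run test* on an event $E$ acts on the token in a work cell. It reads up to $d$ signals, fails at the first one outside $E$, and succeeds otherwise. It sends the token to a specified word in each case, and takes $d+1$ steps. For small $\xi$, we use two such tests:

- $\mathrm{Run}^+(\xi)$ uses $E_1$ and the smallest $d$ with $F_0(E_1)^d\le\xi$.
- $\mathrm{Run}^-(\xi)$ uses $E_0$ and the largest $d$ with $F_0(E_0)^d\ge\xi$.

Both take $O(\log(1/\xi))$ steps. Their success probabilities are as follows.

| Test | Under $\theta=0$ | Under $\theta=1$ |
|---|---|---|
| $\mathrm{Run}^+(\xi)$ | at most $\xi$ | at least $c\,\xi^{k_1}$ |
| $\mathrm{Run}^-(\xi)$ | at least $\xi$ | $\zeta(\xi)=\Theta(\xi^{1/k_0})$ |

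The *mirror image* of a procedure exchanges the roles of $0$ and $1$ throughout.

### A. Description of the Algorithm

For each power of two $n$, *stage $n$* consists of agents $n,\ldots,2n-1$. Every stage starts and ends at a consensus. Agents in finitely many initial stages, and all agents not assigned a task, leave the register unchanged.

*1) Two predecessors:* Put

$$g_i=\frac{1+k_i}{1-k_0k_1},\qquad \lambda=\left(\frac{\log^2n}{n}\right)^{1/\max(g_0,g_1)}.\tag{4}$$

An *up attempt* launches the token and applies $\mathrm{Run}^+(\lambda^{g_0})$. It delivers on success and drops on failure. A *down attempt* is its mirror image. Stage $n$ repeats the pair consisting of an up attempt and a down attempt as often as it fits.

*2) Three or more predecessors:* We use two routines that act on a cell called the *pool*. Their parameters involve sufficiently small constants $c_1,c_2$.

The routine $\mathrm{Confirm}(Z)$ uses the pool and a work cell. Let

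$$\xi=c_1(\log Z)^{-k_0/(1-k_0)},\qquad N=\lfloor1/(4\zeta(\xi))\rfloor.\tag{5}$$

A *sift* moves the token from the pool to the work cell and applies $\mathrm{Run}^-(\xi)$. It drops the token on success and returns it to the pool on failure. The routine consists of $N$ sifts.

The routine $\mathrm{Thin}(M)$ uses the pool, a work cell and a safe cell. Let $\xi'=c_2(\log M)^{-1/(1-k_1)}$. Repeat the following $\lfloor1/(2\xi')\rfloor$ times: move the token from the pool to the work cell and apply $\mathrm{Run}^+(\xi')$, sending it to the safe cell on success and to the pool on failure. Then drop the token if it is in the pool, and move it to the pool if it is in the safe cell.

We now define a *cycle* $\mathcal C_j(Z)$ that uses $j$ cells. The base cycle $\mathcal C_2(Z)$ uses the parameters (5) and begins with $N$ rounds. Each round launches the token, applies $\mathrm{Run}^+(\xi)$ with success leading to the pool and failure to a drop, and performs one sift. The cycle then applies $\mathrm{Confirm}(Z)$ and delivers from the pool.

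For $j\ge3$, let $M$ be the number of steps in $\mathrm{Confirm}(Z)$, and let $Q$ be the number of steps in $\mathrm{Thin}(M)$. Reserve one cell as the pool. The cycle $\mathcal C_j(Z)$ has three phases.

1. *Phase 1: Exploration.* Execute $\mathcal C_{j-1}(2Q)$ a total of $Q$ times on the other cells, redirecting its deliveries to the pool.
2. *Phase 2: Thinning.* Apply $\mathrm{Thin}(M)$. Return to Phase 1 until both phases have been executed $M$ times.
3. *Phase 3: Confirmation.* Apply $\mathrm{Confirm}(Z)$ and deliver from the pool.

Let $T$ be the number of steps in a cycle. For each launch step, consider the probability that a token launched there is delivered before being dropped. Let $U$ and $V$ be the sums of these probabilities under $\theta=0$ and $\theta=1$, respectively.

The first half of stage $n$ repeats $\mathcal C_J(n^3)$ as often as it fits, with

$$\lambda=\frac{24DT}{Vn}.\tag{6}$$

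The second half is the mirror image, with its own values of $T$, $V$ and $\lambda$.

### B. Insights and Discussion on the PRT Algorithm

*1) Why a third predecessor matters:* For $K=2$, the two cells are not adjacent. A challenge can therefore remember only that it is still alive. For $K\ge3$, it can move between cells and survive an unfavorable signal.

*2) Why each cell is worth two logarithms:* Confirmation takes $M=\mathrm{polylog}(Z)$ steps. To keep the launch probability small, launches must be spread over a comparable period, and the pool must be kept throughout that period. False challenges accumulate meanwhile and must be thinned. Each thinning may lose a true challenge with probability only about $1/M$, and so takes $Q=\mathrm{polylog}(M)$ steps. One cell thus reduces the required reliability from $Z$ to a power of $\log\log Z$.

## IV. Performance Analysis

Both theorems hold under Assumption 1, with $\rho$ and $\sigma$ as in (1).

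### A. Learning from Two Predecessors

**Theorem 1.** *Let $K=2$. For every $r<\rho$, PRT with suitable events $E_0,E_1$ achieves $e_n=O(n^{-r})$. For every $r>\rho$, no profile does so.*

*Proof:* See Appendix B. The converse compares the probabilities of correct and incorrect changes of consensus, and then balances the changes in the two directions. ∎

### B. Learning from Three or More Predecessors

**Theorem 2.** *Let $K\ge3$ and $h=2^{K+1}-7$. For every $r>\sigma$, PRT with suitable events $E_0,E_1$ achieves*

$$e_n=O\!\left(\frac{(\log^{(h)}n)^r}{n}\right).$$

*For every $r<\sigma$, no profile does so. In particular, no finite $K$ permits $e_n=O(1/n)$.*

*Proof:* See Appendices C and D. Both directions describe the challenges to a consensus as a flow of probability mass through the cells. The error bound limits the mass that can be present under the hypothesis for which the consensus is correct. The converse bounds the throughput of any such flow by induction on the number of cells, removing the heaviest cell at each step. ∎

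## V. Numerical Examples

We evaluate (1) for Bernoulli signals with $p_\theta=F_\theta(s=1)$ and $p_0<p_1$. Since $x\mapsto x^\kappa$ is concave, (3) extends from deterministic to randomized events. Hence

$$\kappa_1=\frac{\log p_1}{\log p_0},\qquad \kappa_0=\frac{\log(1-p_0)}{\log(1-p_1)}.$$

| $(p_0,p_1)$ | $\kappa_0$ | $\kappa_1$ | $\rho$ | $\sigma$ |
|---|---|---|---|---|
| $(0.40,0.60)$ | 0.557 | 0.557 | 0.443 | 0.702 |
| $(0.25,0.75)$ | 0.208 | 0.208 | 0.792 | 0.054 |
| $(0.25,0.50)$ | 0.415 | 0.500 | 0.528 | 0.415 |

For signals that are correct with probability $0.6$, a third predecessor improves the optimal rate from about $n^{-0.443}$ to $n^{-1+o(1)}$. For $K=3,4,5$, the numbers of logarithms are $9$, $25$ and $57$. These statements are asymptotic, and we have not optimized the constants.

## VI. Conclusion

We determined the optimal speed of learning from $K$ predecessors with bounded signals, for every $K\ge2$. Two predecessors give a polynomial exponent below one. Three give exponent one, and larger windows reduce an iterated-logarithmic factor that never disappears. The theorems do not decide achievability exactly at $r=\rho$ or $r=\sigma$.

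## VII. Appendix

We also write $F_\theta$ for the product law of several signals.

### A. Preliminary Lemmas

**Lemma 2.** $0<\kappa_0,\kappa_1<1$.

*Proof:* By Assumption 1, some event has $0<F_0(E)<F_1(E)<1$, so $\kappa_1<1$.

Now let $E$ be any event with $q=F_0(E)\in(0,1)$. If $q<e^{-2B}$, then $-\log F_1(E)\ge-\log q-B\ge-\frac12\log q$. Otherwise,

$$-\log F_1(E)\ge F_1(E^c)\ge e^{-B}(1-q)\ge-e^{-3B}\log q.$$

Thus $\kappa_1>0$. The argument for $\kappa_0$ is symmetric. ∎

**Definition 1.** A *list* reads signals in order. At each position it accepts, rejects or continues, depending only on the position and the current signal. A *list event* is the event that a list accepts.

**Lemma 3.** *Let $C_0=e^B/\min(\kappa_0,\kappa_1)$. If a list event has probability $\pi_\theta$ under $F_\theta$, then*

$$\pi_1\le C_0\pi_0^{\kappa_1},\qquad \pi_0\le C_0\pi_1^{\kappa_0}.$$

*Proof:* We use induction on the length, starting with the empty list, which never accepts. Write $\pi_\theta=F_\theta(A)+F_\theta(E)\pi'_\theta$, where $A$ and $E$ are the first accepting and continuing events. Put $z=F_0(A)$ and $w=F_0(E)\pi_0'$. By (3) and the induction hypothesis,

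$$\pi_1\le e^Bz+C_0w^{\kappa_1}\le C_0(w+z)^{\kappa_1}.$$

The last inequality holds because $C_0x^{\kappa_1}$ has derivative at least $e^B$ on $(0,1]$. Infinite lists follow by taking limits, and the second claim is symmetric. ∎

We will combine Lemma 3 with the following inequality, valid for $A,\eta>0$, $\pi\ge0$ and $0<\kappa<1$:

$$A\pi^\kappa\le\eta+A(A/\eta)^{(1-\kappa)/\kappa}\pi.\tag{7}$$

Indeed, $A\pi^\kappa>\eta$ implies $\pi^{\kappa-1}<(A/\eta)^{(1-\kappa)/\kappa}$.

Next, fix $K\ge2$ and any profile with $e_n\to0$. Under each hypothesis, $(W_t)$ is a time-varying Markov chain. Write $\boldsymbol\theta$ for the correct consensus, and put

$$\delta_n=\sup_{t\ge n}\max_\theta\mathbf P_\theta(W_t\ne\boldsymbol\theta)\le2K\sup_{t>n-K}e_t.$$

Let $a_\theta(t)$ be the probability that the chain started at $W_t=\mathbf0$ has $\mathbf1$ as its first consensus after time $t$. Define $b_\theta(t)$ in the same way for a change from $\mathbf1$ to $\mathbf0$.

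**Lemma 4.** *Let $n$ be large and $\delta_n\le\delta\le1/2$.*

*(a) At any time $t\ge n$, the one-step probability of leaving either consensus is at most $2e^B\delta$ under either hypothesis.*

*(b) With sums over $n\le t<2n$,*

$$\sum a_0(t)\le2\delta\Big(1+\sum b_0(t)\Big),\qquad \sum b_1(t)\le2\delta\Big(1+\sum a_1(t)\Big).$$

*(c) $\delta_n\ge c\exp(-2\sum_{t<n}b_0(t))$, and the same holds with $a_1$ in place of $b_0$.*

*Proof:* We have $\mathbf P_0(W_t=\mathbf0)\ge1/2$ and $\mathbf P_0(W_{t+1}\ne\mathbf0)\le\delta$. The event of leaving $\mathbf0$ therefore has $F_0$-probability at most $2\delta$. Assumption 1 and symmetry give (a).

Since $\delta_n\to0$, the chain almost surely visits a consensus after every time. Let $\psi_t$ be the $\mathbf P_0$-probability that the first consensus at or after time $t$ is $\mathbf1$. Then $\mathbf P_0(W_t=\mathbf1)\le\psi_t\le\delta_t$, and

$$\psi_{t+1}-\psi_t=\mathbf P_0(W_t=\mathbf0)a_0(t)-\mathbf P_0(W_t=\mathbf1)b_0(t).$$

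Summing over $n\le t<2n$ gives the first inequality in (b).

The same identity gives $\psi_{t+1}\ge(1-b_0(t))\psi_t$. Choose $t_0$ so that $b_0(t)\le1/2$ for $t\ge t_0$ and $\mathbf P_1(W_{t_0}=\mathbf1)>0$. Mutual absolute continuity gives $\psi_{t_0}>0$. Now (c) follows from $1-x\ge e^{-2x}$ on $[0,1/2]$. The remaining claims are symmetric. ∎

### B. Proof of Theorem 1

*Achievability.* Choose $k_0,k_1$ so that $1/\max(g_0,g_1)>r$. From (4),

$$g_0=1+k_0g_1,\qquad g_1=1+k_1g_0.$$

Under $\theta=0$, an up attempt changes $\mathbf0$ to $\mathbf1$ with probability at most $\lambda^{1+g_0}$. A down attempt changes $\mathbf1$ to $\mathbf0$ with probability at least $c\lambda^{1+k_0g_1}=c\lambda^{g_0}$. The symmetric bounds hold under $\theta=1$.

Thus, if a pair of attempts starts at the wrong consensus with probability $w$, it ends there with probability at most

$$(1-c\lambda^{g_\theta})w+\lambda^{1+g_\theta}.$$

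Let $w_n$ be this probability at the start of stage $n$. After $i$ pairs, it is at most $(1-c\lambda^{g_\theta})^iw_n+C\lambda$. The stage contains at least $cn/\log n$ pairs, and $\lambda^{g_\theta}\ge(\log^2n)/n$. Hence, for large $n$,

$$w_{2n}\le w_n/8+C\lambda.$$

The value of $\lambda$ decreases by at most a factor of two between stages, so $w_n=O(\lambda)$. During a pair, the token leaves the correct consensus with probability at most $\lambda$. Every agent of stage $n$ therefore errs with probability $O(\lambda)=O(n^{-r})$.

*Converse.* By symmetry, assume $\kappa_0\ge\kappa_1$. Suppose $e_n=O(n^{-r})$ with $r>\rho$, and use Lemma 4 with $\delta=Cn^{-r}$.

For $K=2$, the decisions must alternate for as long as the register avoids consensus. After leaving $\mathbf0$, reaching $\mathbf1$ before returning is therefore a list event. If $E$ is the event of leaving, then $a_\theta(t)=F_\theta(E)\pi_\theta$, where $\pi_\theta$ is the probability of this list event. Lemmas 3 and 4(a) give

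$$a_1(t)\le e^BC_0F_0(E)\pi_0^{\kappa_1}\le C\delta^{1-\kappa_1}a_0(t)^{\kappa_1}.$$

Let $X=\sum a_1(t)$ and $X'=\sum b_0(t)$, with sums over $n\le t<2n$. By concavity, Lemma 4(b), and symmetry,

$$X\le C\delta n^{1-\kappa_1}(1+X')^{\kappa_1},\qquad X'\le C\delta n^{1-\kappa_0}(1+X)^{\kappa_0}.$$

Substituting the first bound into the second yields

$$X'\le C\delta n^{1-\kappa_0}+C\delta^{1+\kappa_0}n^{1-\kappa_0\kappa_1}(1+X').$$

Since $r>\rho=(1-\kappa_0\kappa_1)/(1+\kappa_0)\ge1-\kappa_0$, both coefficients are $O(n^{-c})$. Thus $X'=O(n^{-c})$. Summing over powers of two gives $\sum_tb_0(t)<\infty$. By Lemma 4(c), this contradicts $\delta_n\to0$. ∎

### C. Proof of Theorem 2: Achievability

**Definition 2.** A *$j$-cell flow* consists of routing rules and injections. At step $t$, a token in cell $i$ is sent to a cell, dropped, or delivered, as a function of $t$, $i$ and a fresh signal.

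The cells carry two masses $u_t(i)$ and $v_t(i)$, both zero at time $0$. The $u$-mass is routed with the probabilities induced by $F_0$, and the $v$-mass with those induced by $F_1$. After the routing at step $t$, nonnegative amounts $I_t^0(i)$ and $I_t^1(i)$ are added to them, where $I_t^1(i)\le e^BI_t^0(i)$.

Let $U_t,V_t$ be the masses delivered by time $t$, and let $S_t=\sum_iv_t(i)$. The *load* is $\sup_t\sum_iu_t(i)$.

A cycle defines a flow in which each launch injects one unit of both masses. Its delivered masses are the quantities $U,V$ of Section III.

Fix $r>\sigma$, and choose the events so that $k_0k_1/(1-\max(k_0,k_1))<r$.

**Lemma 5.** *For $2\le j\le J$ and large $Z$, the cycle $\mathcal C_j(Z)$ ends with empty cells, has load at most $j$, and satisfies*

$$U\le1/Z,\qquad T\le(\log Z)^C,\qquad V/T\ge c\,(\log^{(2j-3)}Z)^{-r}.$$

*Proof:* We first record the effects of the two routines. In (5), $N=\Theta(\xi^{-1/k_0})$, so $N\xi\ge\log Z$ when $c_1$ is small. Hence $\mathrm{Confirm}(Z)$ retains at most a fraction $1/Z$ of the $u$-mass. It retains at least $3/4$ of the $v$-mass and takes at most $(\log Z)^C$ steps.

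By a union bound, $\mathrm{Thin}(M)$ retains at most half of the $u$-mass. The fraction of $v$-mass that it loses is at most $\exp(-c(\xi')^{k_1-1})$. This is at most $1/(4M)$ when $c_2$ is small. The routine takes at most $(\log M)^C$ steps.

Consider $j=2$. A round changes the pool's $u$-mass from $u$ to at most $(u+\xi)(1-\xi)$. This mass is therefore at most one between rounds. It follows that the load is at most two and that $U\le1/Z$.

Each round adds at least $c\xi^{k_1}$ of $v$-mass to the pool. At least half of it survives the remaining sifts, of which there are at most $2N$. Since $T=O(N\log(1/\xi))$,

$$V/T\ge\frac{c\xi^{k_1}}{\log(1/\xi)}\ge c(\log Z)^{-r}.$$

Now let $j\ge3$, and let $T',V'$ refer to $\mathcal C_{j-1}(2Q)$. Note that $Q\to\infty$ and $Q\le(\log\log Z)^C$. Phase 1 adds at most $1/2$ to the pool's $u$-mass, and Phase 2 retains at most half. That mass never exceeds one. Hence the load is at most $j$, and $U\le1/Z$.

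The thinnings together retain at least $3/4$ of any $v$-mass entering the pool, and so does the confirmation. Therefore

$$V\ge MQV'/2,\qquad T=MQT'+MQ+M+1\le4MQT'.$$

The claims follow by induction, because $\log^{(2j-5)}(2Q)\le C\log^{(2j-3)}Z$. ∎

We now complete the proof of achievability. Since $2J-3=h$, Lemma 5 and (6) give

$$\lambda=O\big((\log^{(h)}n)^r/n\big),\qquad \lambda T\to0.$$

Condition on a cycle starting at $\mathbf0$. The distribution of the token obeys the recursion of the flow, with each injection multiplied by $\lambda$ and by the current probability of being at $\mathbf0$. The latter probability is at least $1-\lambda T\ge1/2$. Thus the cycle delivers with probability at least $\lambda V/2$ under $\theta=1$. Under $\theta=0$, it delivers with probability at most $n^{-3}$, and the token is in a cell at any given time with probability at most $J\lambda$.

A half-stage contains at least $n/(4DT)$ cycles and at most $n$ cycles. If it challenges a wrong consensus, that consensus survives with probability at most

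$$\exp\!\big(-\lambda Vn/(8DT)\big)=e^{-3}<1/8.$$

If it challenges a correct consensus, it overturns it with probability at most $n^{-2}$. The same analysis applies to the mirror image, by our choice of $k_0,k_1$.

The probability $w_n$ of starting stage $n$ at the wrong consensus therefore satisfies $w_{2n}\le w_n/8+n^{-2}$. Hence $w_n=O(n^{-2})$. By Lemma 1, the agents that rearrange cells do not affect whether the register is at a consensus. So every agent of stage $n$ errs with probability at most $w_n+n^{-2}+J\lambda$, where $\lambda$ is the value for its half-stage. This is the claimed rate. ∎

### D. Proof of Theorem 2: Converse

By symmetry, assume $\kappa_0\ge\kappa_1$, so that $1/\sigma=(1-\kappa_0)/(\kappa_0\kappa_1)$. We first bound the evidence that a token can collect using two cells.

**Lemma 6.** *A token starts in a fixed one of two cells. At each of $i\ge1$ steps it is sent to a cell or killed, as a function of the time, its cell and a fresh signal. Let $A$ be the event that it survives, and suppose $F_1(A)>0$. Then*

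$$\log\frac1{F_0(A)}\le C_1\,i^{1-\kappa_0}\left(1+\log\frac1{F_1(A)}\right),$$

*where $C_1$ depends only on $F_0,F_1$.*

*Proof:* For $0\le t<i$, mark a cell $R_t$ that has probability at least $1/2$ at time $t$ under $F_1(\cdot\mid A)$. In particular, $R_0$ is the starting cell. Start the token at $R_t$ at time $t$, and let $e^{-l_\theta(t)}$ be the probability that it reaches a later marked cell, or the end, without being killed. These probabilities are positive.

There is only one unmarked cell at each time, so this event and its complement are list events. Lemma 3 gives

$$1-e^{-l_0(t)}\le C_0\,l_1(t)^{\kappa_0},\qquad l_0(t)\le\frac{l_1(t)+\log C_0}{\kappa_1}.$$

Use the first bound when its right side is at most $1/2$, and the second otherwise. This yields

$$l_0(t)\le C\big(l_1(t)^{\kappa_0}+l_1(t)\big).\tag{8}$$

Let $\chi_t$ indicate that the token is at $R_t$ at time $t$. Backward induction over the marked starting times, conditioning on the next marked visit, gives

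$$\mathbf E_1\Big[1_A\exp\Big(\sum_t\chi_tl_1(t)\Big)\Big]=1,\qquad F_0(A)\ge\exp\Big(-\sum_tl_0(t)\Big).$$

Apply Jensen's inequality to the first relation, conditionally on $A$. It follows that $\sum_tl_1(t)\le2\log(1/F_1(A))$. Now sum (8), and use $\sum_tl_1(t)^{\kappa_0}\le i^{1-\kappa_0}(\sum_tl_1(t))^{\kappa_0}$. ∎

**Definition 3.** A pair $(\eta,y)$ is a *bound for $j$ cells* if every $j$-cell flow of load at most one satisfies

$$V_T+S_T\le\eta T+y(1+U_T)\qquad\text{for all }T.$$

In such a flow, each step injects at most one unit of $u$-mass, and hence at most $e^B$ units of $v$-mass. The next lemma is the main step of the converse.

**Lemma 7.** *Let $j\ge2$, $0<\eta\le1$ and $y\ge e^B$. Suppose that $(\eta,y)$ is a bound for $j-1$ cells. Put $m=\lceil y/\eta\rceil$, and define*

$$H=\begin{cases}C_0y\,(C_0y/\eta)^{(1-\kappa_0)/\kappa_0},&j=2,\\ ye^{Bm},&j\ge3,\end{cases}$$

$$G=jH+3y+e^B,\qquad \ell=\lceil2G/\eta\rceil,$$

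$$Y=\begin{cases}\exp\!\big(C_1\ell^{1-\kappa_0}(1+\log(\ell/\eta))\big),&j=2,\\ e^{B\ell},&j\ge3.\end{cases}$$

*Then $\big((10+e^B)\eta,\ e^BY+2G\big)$ is a bound for $j$ cells.*

*Proof:* Fix a $j$-cell flow of load at most one. For an interval $[t_1,t_2]$, write $L=t_2-t_1$, and let $\Delta$ denote increments over it. Call time $t$ *low* if $S_t<jH$.

*Step 1: Intervals with a heavy cell.* Suppose that no time in $[t_1,t_2)$ is low. We claim that

$$\Delta(V+S)\le5\eta L+3y+y\Delta U.\tag{9}$$

First assume $L\le m$. At each time, choose a cell with the largest $v$-mass and call it the *anchor*. Before time $t_2$, the anchor has $v$-mass at least $H$ and $u$-mass at most one.

Let $I^u,I^v$ be the masses injected during $(t_1,t_2]$, and let $D^u,D^v$ be the masses dropped. Conservation of mass and the load bound give

$$\Delta(V+S)-y\Delta U\le y+(I^v-D^v)-y(I^u-D^u).\tag{10}$$

We split the terms after the initial $y$ into three contributions.

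*(i) Newly injected mass, followed until it first meets the anchor.* Remove the anchor at each time, relabel the other cells, and count arrival at the anchor as delivery. This gives a $(j-1)$-cell flow with empty initial cells and load at most one. By hypothesis, its undropped $v$-mass exceeds $y$ times its undropped $u$-mass by at most $\eta L+y$. Injections directly into the anchor contribute at most zero, since $y\ge e^B$.

*(ii) Mass present at time $t_1$ that is dropped without visiting the anchor.* Its $u$-mass is at most one, so it contributes at most $y$.

*(iii) Mass dropped after visiting the anchor.* Classify it by the time $t\in[t_1,t_2)$ of its last visit. Let $\pi_\theta$ be the probability that a token at the anchor at time $t$ is dropped by $t_2$ without another visit. This class contributes at most $y\pi_0-H\pi_1$.

For $j\ge3$, this quantity is nonpositive, because the event depends on at most $m$ signals and so $\pi_0\le e^{Bm}\pi_1$. For $j=2$, there is only one non-anchor cell, so the event is a list event. Lemma 3 and (7) then give $y\pi_0-H\pi_1\le\eta$. In both cases, the total over $t$ is at most $\eta L$.

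Substituting into (10) gives $\Delta(V+S)\le2\eta L+3y+y\Delta U$. A longer interval splits into at most $L/m+1$ pieces of length at most $m$. Since $y/m\le\eta$, summing over the pieces proves (9).

*Step 2: Intervals with little mass.* Suppose that $S_t\le2G$ throughout $[t_1,t_2]$. We claim that

$$\Delta V\le S_{t_1}+(1+e^B)\eta L+e^BY\Delta U.\tag{11}$$

Mass present at time $t_1$ contributes at most $S_{t_1}$. New mass that is delivered more than $\ell$ steps after injection is counted at least $\ell$ times in $\sum_{t_1<t\le t_2}S_t$. It therefore contributes at most $2GL/\ell\le\eta L$.

For each injection, let $\pi_\theta$ be the probability of delivery within $\ell$ steps and by time $t_2$. Then

$$\pi_1\le\eta+Y\pi_0.$$

For $j\ge3$, this follows from Assumption 1. For $j=2$, delivery after exactly $i\le\ell$ steps is a survival event of the kind in Lemma 6. Either its $F_1$-probability is at most $\eta/\ell$, or its $F_0$-probability is at least $1/Y$. Summing over $i$ gives the inequality.

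An injection $(I^0,I^1)$ thus contributes at most $I^1\pi_1\le e^BI^0(\eta+Y\pi_0)$. Over all injections, $\sum I^0\le L$ and $\sum I^0\pi_0\le\Delta U$. This proves (11).

*Step 3: Combining the intervals.* Time $0$ is low. Cut $[0,T]$ at all low times. Each resulting interval $[t_1,t_2]$ starts at a low time and has no low time in its interior.

Its first step increases $V+S$ by at most $e^B$, and (9) applies afterward. Hence, for $t_1<t\le t_2$,

$$V_t-V_{t_1}+S_t\le G+5\eta(t-t_1)+y(U_t-U_{t_1}).\tag{12}$$

Call the interval *tall* if $S_t>2G$ somewhere in it. Applying (12) at such a time shows that $G\le5\eta L+y\Delta U$. Applying it again at $t_2$ gives

$$\Delta V+S_{t_2}\le10\eta L+2y\Delta U.\tag{13}$$

Merge consecutive intervals that are not tall, and apply (11) to each merged stretch. A stretch starts either at time $0$, where $S_0=0$, or at the end of a tall interval. Its term $S_{t_1}$ is therefore covered by the left side of (13). The final mass $S_T$ is either covered by (13) or is at most $2G$. Summing gives

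$$V_T+S_T\le(10+e^B)\eta T+\max(2y,e^BY)\,U_T+2G.$$

Since $y\le G$, the lemma follows. ∎

**Lemma 8.** *Fix $j\ge2$ and $g>1/\sigma$. For all sufficiently small $\eta$, the pair $\big(\eta,\exp^{(2j-3)}(\eta^{-g})\big)$ is a bound for $j$ cells.*

*Proof:* Begin with one cell. The event that an injected token has not been dropped by time $T$ is a list event. Denote its probabilities by $\pi_\theta$. By Lemma 3 and (7),

$$I^1\pi_1\le I^0(\eta+y\pi_0),\qquad y=C\eta^{-(1-\kappa_1)/\kappa_1},$$

where $C$ is large enough that $y\ge e^B$. Since $\sum I^0\le T$ and $\sum I^0\pi_0\le U_T+1$, the pair $(\eta,y)$ is a bound for one cell.

Apply Lemma 7 with $j=2$. Here

$$\ell=O\big((y/\eta)^{1/\kappa_0}\big)=O\big(\eta^{-1/(\kappa_0\kappa_1)}\big).$$

Thus $\big(C\eta,\exp(C\eta^{-1/\sigma}\log(1/\eta))\big)$ is a bound for two cells. Rescaling $\eta$ proves the claim for $j=2$.

For $j\ge3$, choose $g'\in(1/\sigma,g)$. Apply Lemma 7 with $y=\exp^{(2j-5)}(\eta^{-g'})$, as provided by induction. For small $\eta$ we have $y\ge1/\eta$, so $m\le2y^2$. The resulting bound is at most $\big(C\eta,\exp\exp(Cy^2)\big)$. Because $2j-5\ge1$ and $g'<g$, rescaling $\eta$ absorbs both the constants and the square. ∎

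We now complete the converse. It suffices to treat $0<r<\sigma$. Suppose that a profile achieves the rate in Theorem 2. Lemma 4 then applies with

$$\delta=\Lambda/n,\qquad \Lambda=C(\log^{(h)}n)^r.$$

By Lemma 4(c), $\sum_{t<n}a_1(t)\ge(\frac12-o(1))\log n$. Since $\frac12\log2>\frac14$, there are infinitely many powers of two $n$ for which

$$\sum_{n\le t<2n}a_1(t)\ge1/4.\tag{14}$$

Fix a large such $n$. Define a $J$-cell flow of length $n$ using the rules of agents $n+1,\ldots,2n$. Arrival at $\mathbf0$ is a drop, and arrival at $\mathbf1$ is a delivery. At each step, the injection $I^\theta$ into a cell is the transition probability from $\mathbf0$ to that cell under $\theta$, divided by $2\delta$. Assumption 1 gives $I^1\le e^BI^0$. There is no direct transition from $\mathbf0$ to $\mathbf1$.

To bound the load, decompose the event that the register is in a cell according to its last visit to $\mathbf0$. Since $\mathbf P_0(W_t=\mathbf0)\ge1/2$ for $t\ge n$,

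$$\delta\ge\mathbf P_0(W_{n+\tau}\text{ is a cell})\ge\tfrac12\cdot2\delta\sum_iu_\tau(i).$$

The load is therefore at most one.

By Lemma 4(a) and (b),

$$U_n\le\frac1{2\delta}\sum_{n\le t<2n}a_0(t)\le1+2e^B\Lambda.$$

A token that eventually reaches $\mathbf1$ before $\mathbf0$ has either been delivered or is still in a cell when the flow ends. Hence (14) gives

$$V_n+S_n\ge\frac1{2\delta}\sum_{n\le t<2n}a_1(t)\ge\frac n{8\Lambda}.$$

Choose $g\in(1/\sigma,1/r)$, and apply Lemma 8 with $j=J$ and $\eta=1/(16\Lambda)$. Since $2J-3=h$,

$$\frac n{16\Lambda}\le(2+2e^B\Lambda)\,\exp^{(h)}\!\big((16\Lambda)^g\big).$$

Finally, $rg<1$ implies $(16\Lambda)^g\le\log^{(h)}\sqrt n$ for large $n$. The right side is then $O(\Lambda\sqrt n)$, which is impossible because $\Lambda=n^{o(1)}$. This proves the converse. ∎
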